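# A Short Proof of the Optimal Rate for Smoothing Splines with a Locally Adaptive Penalty

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of the main theorem of Storlie, Bondell and Reich on additive smoothing splines with a data driven, locally varying penalty. Suppose that the additive components lie in $m^{th}$ order Sobolev space, that the squared residuals are averaged, and that the penalty weights are uniformly of order $n^{-2m/(2m+1)}$ in probability. Then the mean squared error at the design points is $O_p(n^{-2m/(2m+1)})$. The proof uses Taylor's formula, one orthogonal projection and two variance calculations. It needs no entropy bounds, eigenvalue estimates or comparison of norms. The design is arbitrary, and it is enough that the errors have mean zero, bounded variances and no correlation. An example shows that the averaging, which is used in the original proof but omitted from the original statement, cannot be dropped.

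*Keywords:* Additive Model, Nonparametric Regression, Rate of Convergence, Smoothing Spline, Spatially Adaptive Smoothing.

*Running title:* A Short Proof for Adaptive Splines.

# 1 Introduction

Many regression functions are rough in one part of their domain and smooth in another, so that no single amount of smoothing suits them everywhere. Consider the model

$$y_i=f_0(\mathbf x_i)+\varepsilon_i,\qquad i=1,\dots,n,$$

with fixed design points $\mathbf x_i=(x_{1,i},\dots,x_{p,i})\in[0,1]^p$. Fix $m\ge1$, and let $\mathcal S^m$ consist of the functions $h$ on $[0,1]$ for which $h,\dots,h^{(m-1)}$ are absolutely continuous and $h^{(m)}\in L_2$. We assume that $f_0$ belongs to the additive space

$$\mathcal F=\Big\{f(\mathbf x)=b_0+\sum_{j=1}^pf_j(x_j):\ b_0\in\mathbb R,\ f_j\in\mathcal S^m,\ \int_0^1f_j=0\Big\}.$$

A locally adaptive smoothing spline $\hat f$ is a minimizer over $\mathcal F$ of

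$$\frac1n\sum_{i=1}^n\big(y_i-f(\mathbf x_i)\big)^2+\sum_{j=1}^p\int_0^1\lambda_{j,n}(x)\big(f_j^{(m)}(x)\big)^2dx. \tag{1}$$

The positive weight functions $\lambda_{j,n}$ may be computed from the same data. The Loco-Spline of Storlie, Bondell & Reich (2008), for example, builds them from an initial estimate of the $m^{th}$ derivatives.

Theorem 1 of that paper says that $\hat f$ attains the optimal rate $n^{-2m/(2m+1)}$ at the design points whenever the weights are uniformly of this order in probability. Its proof assumes iid Gaussian errors and extends Theorem 10.2 of van de Geer (2000). It rests on her bound for the increments of an empirical process, which is proved by chaining, and on the entropy of Sobolev balls (Birman & Solomjak 1967). The factor $1/n$ in (1) appears in that proof but is missing from the statement of the theorem. Section 4 shows that it must be restored.

For a deterministic penalty the estimate is linear, and its variance can be found from the eigenvalues of the smoother (Craven & Wahba 1979, Speckman 1985). The related effective dimension of a kernel can be bounded by low rank approximation; see Pagliana, Rudi, De Vito & Rosasco (2020) and Janz, Akhavan & Tsybakov (2026). To reach the theorem this way one needs a spectral bound for the additive smoother on an arbitrary design, followed by a comparison of smoothers to allow for random weights. Wang, Du & Shen (2013) obtain finer results from an equivalent kernel. However, they treat one predictor, a regular design, a smooth weight and a function with $2m$ derivatives.

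Eggermont & LaRiccia (2006) are closer to our approach. They start from the first order condition for the minimizer, represent the noise by a random function, and compute the second moment of its norm. We follow the same plan. Their representation uses a reproducing kernel for an integral norm, which must then be compared with the empirical norm. This is done for one predictor with a design density bounded away from zero and infinity.

The other idea we borrow comes from the Lasso. Dalalyan, Hebiri & Lederer (2017) project the noise on a small subspace and let the penalty absorb the remainder. Ortelli & van de Geer (2021) apply this to trend filtering with a subspace of piecewise polynomials. With an $\ell_1$ penalty the remainder enters through a maximum, which calls for tail bounds and costs a logarithmic factor.

The contribution of this paper is to combine these two ideas so that neither complication arises. After projection, Taylor's formula represents the remaining noise explicitly. Since the penalty is quadratic, only the variance of this representation matters. The resulting proof covers the full theorem, with data driven weights, any fixed $m$ and $p$, and any design. It relies on none of the results cited above, and it replaces normality by a bound on second moments.

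Section 2 describes the decomposition of the noise and Section 3 states the results. Section 4 gives the example on normalization, and Section 5 concludes.

# 2 Splitting the Noise

We first expand a function of one predictor, then define the decomposition for the additive model. For $\mathbf a,\mathbf b\in\mathbb R^n$ write $\langle\mathbf a,\mathbf b\rangle_n=n^{-1}\sum_ia_ib_i$ and $\|\mathbf a\|_n^2=\langle\mathbf a,\mathbf a\rangle_n$. Inside these symbols, a function stands for the vector of its values at the design points. Integrals are over $[0,1]$.

## 2.1 A Single Predictor

Fix an integer $K\ge1$ and partition $[0,1]$ into intervals $I_1,\dots,I_K$ of length $1/K$. Let $a(x)$ be the left endpoint of the interval that contains $x$. For $h\in\mathcal S^m$, Taylor's formula at $a(x)$ reads

$$h(x)=q(x)+\int R(x,u)\,h^{(m)}(u)\,du,\qquad R(x,u)=\frac{(x-u)^{m-1}}{(m-1)!}\,\mathbf 1\{a(x)\le u<x\}, \tag{2}$$

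where $q$ is a polynomial of degree less than $m$ on each $I_l$. The function $R(x,\cdot)$ is bounded by $K^{1-m}$ and vanishes outside an interval of length at most $1/K$. Hence

$$\int R(x,u)^2\,du\le K^{1-2m}\qquad\text{for every }x\in[0,1]. \tag{3}$$

## 2.2 Extension to Multiple Predictors

Let $V\subset\mathbb R^n$ be the span of the vectors

$$\big(x_{j,i}^k\,\mathbf 1\{x_{j,i}\in I_l\}\big)_{i=1}^n,\qquad 1\le j\le p,\quad 0\le k<m,\quad 1\le l\le K.$$

Thus $V$ consists of the values of additive piecewise polynomials. It contains the constant vectors, and $\dim V\le pmK$. Let $P$ be the orthogonal projection on $V$, put $\mathbf r_j(u)=\big(R(x_{j,i},u)\big)_{i=1}^n$, and define

$$\boldsymbol\xi=P\boldsymbol\varepsilon,\qquad W_j(u)=\big\langle(I-P)\boldsymbol\varepsilon,\ \mathbf r_j(u)\big\rangle_n. \tag{4}$$

The squared error term in (1) will absorb $\boldsymbol\xi$, and the $j^{th}$ penalty will absorb $W_j$. These objects belong to the proof only; the estimate does not depend on $K$.

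# 3 Asymptotic Properties

Our only assumption on the errors is that, for some $\sigma<\infty$ not depending on $n$,

$$E\langle\boldsymbol\varepsilon,\mathbf a\rangle_n^2\le\frac{\sigma^2}{n}\|\mathbf a\|_n^2\qquad\text{for every fixed }\mathbf a\in\mathbb R^n. \tag{5}$$

This holds for uncorrelated errors with mean zero and variances at most $\sigma^2$, and in particular for iid $\mathcal N(0,\sigma^2)$ errors. The weights are measurable functions which, for each realization, are bounded and bounded away from zero. They may depend on the data in any way. Put

$$\rho_n=n^{-2m/(2m+1)},\qquad J(f_0)=\sum_{j=1}^p\int\big(f_{0,j}^{(m)}\big)^2.$$

The proofs of the next three results are in APPENDIX A.

**Theorem 1.** *Fix $m$, $p$ and $f_0\in\mathcal F$. Let the design be arbitrary, let the errors satisfy (5), and let $\hat f$ be any minimizer of (1) over $\mathcal F$. Suppose that for $j=1,\dots,p$,*

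$$\sup_{x\in[0,1]}\lambda_{j,n}(x)=O_p(\rho_n)\qquad\text{and}\qquad\sup_{x\in[0,1]}\lambda_{j,n}^{-1}(x)=O_p(\rho_n^{-1}).$$

*Then $\|\hat f-f_0\|_n^2=O_p(n^{-2m/(2m+1)})$.*

**Corollary 1.** *With $f_0$, the design and the errors as in Theorem 1, let $\hat f$ minimize (1) with the Loco-Spline weights*

$$\lambda_{j,n}(x)=\tau_{j,n}\big(|\tilde f_j^{(m)}(x)|+\delta_j\big)^{-2\gamma_j}.$$

*Here $\delta_j>0$ and $\gamma_j\ge0$ are constants, and the $\tilde f_j^{(m)}$ are any initial estimates with $|\tilde f_j^{(m)}|\le M$ for a constant $M$. If $\tau_{j,n}=O_p(\rho_n)$ and $\tau_{j,n}^{-1}=O_p(\rho_n^{-1})$ for each $j$, then $\|\hat f-f_0\|_n^2=O_p(\rho_n)$.*

**Corollary 2.** *With $f_0$, the design and the errors as in Theorem 1, let $\hat f$ minimize (1). Suppose that almost surely $c\rho_n\le\lambda_{j,n}(x)\le C\rho_n$ for all $j$ and $x$, where $c,C>0$ are constants. Then for every $n$,*

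$$E\|\hat f-f_0\|_n^2\le2\big\{p\sigma^2(m+1/c)+C\,J(f_0)\big\}\,\rho_n.$$

Theorem 1 is the theorem of Storlie et al. (2008), normalized as in their proof and under a weaker assumption on the errors. Corollary 1 corresponds to their corollary. They write the truncation of the initial estimate as a bound from above. We impose it on the absolute value, which is what their proof uses.

Three features of (4) keep the argument short. First, $\boldsymbol\xi$ and $W_j$ do not involve the weights, so data driven weights require no extra work. Second, the bound (3) holds at every $x$, so the placement of the design points does not matter. Third, the proof uses only the dimension of $V$ and the fact that $I-P$ does not increase length. The components therefore never have to be separated from one another, even when the predictors are collinear.

# 4 An Example

Here we show that Theorem 1 becomes false if the factor $1/n$ is removed from (1). This section is not used in the proofs.

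Take $m=p=1$, $f_0=0$, $x_i=i/n$, iid $\mathcal N(0,1)$ errors and $\lambda_{1,n}\equiv n^{-2/3}$. Among functions with values $f(x_i)=\theta_i$, the smallest value of $\int(f')^2$ is attained by linear interpolation and equals

$$n\sum_{i=1}^{n-1}(\theta_{i+1}-\theta_i)^2=n\,\boldsymbol\theta'L\boldsymbol\theta,$$

where $L$ is the Laplacian matrix of a path. Without the factor $1/n$, the fitted vector is therefore $(I+n^{1/3}L)^{-1}\boldsymbol\varepsilon$.

For $k=0,\dots,n-1$, the vector with entries $\cos\{\pi k(i-\tfrac12)/n\}$ is an eigenvector of $L$ with eigenvalue $4\sin^2(\pi k/2n)\le(\pi k/n)^2$. So at least $N=\lfloor n^{5/6}/\pi\rfloor+1$ eigenvalues of $(I+n^{1/3}L)^{-1}$ are $1/2$ or more. It follows that $\|\hat f\|_n^2\ge Z/(4n)$, where $Z$ has the $\chi^2_N$ distribution. By the law of large numbers,

$$\Pr\big\{\|\hat f-f_0\|_n^2\ge n^{-1/6}/(8\pi)\big\}\to1,$$

and the error is not $O_p(n^{-2/3})$. If the plain sum of squares is preferred, Theorem 1 applies after multiplying (1) by $n$. The weights must then be of order $n^{1/(2m+1)}$.

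# 5 Conclusions & Further Work

We have derived the rate for locally adaptive additive smoothing splines from one identity for the noise and two variance bounds. The same argument removes the Gaussian assumption and, when the weights lie between fixed multiples of $\rho_n$, gives an explicit bound on the risk.

Like the original theorem, ours concerns additive models and the error at the design points. Models with interactions would need a different space $V$. The theorem also does not measure how much is gained by letting the penalty vary. The inequality (A.3) below keeps the weights inside the integrals and may be a useful starting point for that question.

# APPENDIX A: Proofs

The proof of Theorem 1 is based on the following properties of the decomposition (4).

**Lemma 1.** *For every realization of the errors and every $g\in\mathcal F$,*

$$\langle\boldsymbol\varepsilon,g\rangle_n=\langle\boldsymbol\xi,g\rangle_n+\sum_{j=1}^p\int W_j\,g_j^{(m)}. \tag{A.1}$$

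*Moreover, under (5),*

$$E\|\boldsymbol\xi\|_n^2\le\frac{\sigma^2pmK}{n},\qquad E\int W_j^2\le\frac{\sigma^2K^{1-2m}}{n}. \tag{A.2}$$

*Proof.* Apply (2) to each component of $g$. The vector of values of $g$ is then $\mathbf v+\sum_j\int\mathbf r_j(u)g_j^{(m)}(u)\,du$ for some $\mathbf v\in V$. Taking the inner product with $\boldsymbol\varepsilon-\boldsymbol\xi=(I-P)\boldsymbol\varepsilon$, which is orthogonal to $V$, gives (A.1).

Let $\mathbf e_1,\dots,\mathbf e_d$ be an orthonormal basis of $V$ for $\langle\cdot,\cdot\rangle_n$. Then $\|\boldsymbol\xi\|_n^2=\sum_k\langle\boldsymbol\varepsilon,\mathbf e_k\rangle_n^2$ and $d\le pmK$, so (5) gives the first bound in (A.2). Since $W_j(u)=\langle\boldsymbol\varepsilon,(I-P)\mathbf r_j(u)\rangle_n$, (5) also gives

$$EW_j(u)^2\le\frac{\sigma^2}{n}\|\mathbf r_j(u)\|_n^2=\frac{\sigma^2}{n^2}\sum_{i=1}^nR(x_{j,i},u)^2.$$

Integrating over $u$ and using (3) gives the second bound. $\square$

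*Proof of Theorem 1.* Fix a realization and write $\lambda_j=\lambda_{j,n}$. Let $g=\hat f-f_0$ and

$$D=\|g\|_n^2+\sum_j\int\lambda_j\big(g_j^{(m)}\big)^2<\infty.$$

The criterion (1) at $\hat f+tg$ is a quadratic in $t$ that is minimized at $t=0$. Hence

$$\langle\mathbf y-\hat f,g\rangle_n=\sum_j\int\lambda_j\hat f_j^{(m)}g_j^{(m)}.$$

Substitute $\mathbf y-\hat f=\boldsymbol\varepsilon-g$ and $\hat f_j=f_{0,j}+g_j$, and use (A.1). This gives

$$D=\langle\boldsymbol\xi,g\rangle_n+\sum_j\int\big(W_j-\lambda_jf_{0,j}^{(m)}\big)\,g_j^{(m)}.$$

Now apply $2ab\le a^2+b^2$ to the first term and $2ab\le a^2/\lambda_j+\lambda_jb^2$ inside the integrals. The terms in $g$ add up to $D/2$, and subtracting them leaves

$$D\le\|\boldsymbol\xi\|_n^2+\sum_j\int\frac{\big(W_j-\lambda_jf_{0,j}^{(m)}\big)^2}{\lambda_j}. \tag{A.3}$$

Let $\underline\lambda$ and $\overline\lambda$ be the infimum and supremum of $\lambda_j(x)$ over $j$ and $x$. Since $(a-b)^2\le2a^2+2b^2$,

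$$\|\hat f-f_0\|_n^2\le\|\boldsymbol\xi\|_n^2+2\underline\lambda^{-1}\sum_j\int W_j^2+2\overline\lambda\,J(f_0). \tag{A.4}$$

Take $K=\lceil n^{1/(2m+1)}\rceil$, so that $K/n\le2\rho_n$ and $K^{1-2m}/n\le\rho_n^2$. By (A.2) and Markov's inequality, $\|\boldsymbol\xi\|_n^2=O_p(\rho_n)$ and $\sum_j\int W_j^2=O_p(\rho_n^2)$. By hypothesis, $\underline\lambda^{-1}=O_p(\rho_n^{-1})$ and $\overline\lambda=O_p(\rho_n)$. Orders in probability multiply whatever the dependence between the factors, so each term on the right of (A.4) is $O_p(\rho_n)$. $\square$

*Proof of Corollary 1.* For all $x$ we have $\tau_{j,n}(M+\delta_j)^{-2\gamma_j}\le\lambda_{j,n}(x)\le\tau_{j,n}\delta_j^{-2\gamma_j}$, so Theorem 1 applies. $\square$

*Proof of Corollary 2.* Insert $\underline\lambda\ge c\rho_n$ and $\overline\lambda\le C\rho_n$ in (A.4) and take expectations. With the same $K$ as above, (A.2) bounds the three terms by $2pm\sigma^2\rho_n$, $2p\sigma^2\rho_n/c$ and $2CJ(f_0)\rho_n$. $\square$
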